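# Tight Tail Bounds for Bernoulli Sums with Tree Marginals: A Coupling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ Bernoulli random variables with given univariate distributions and compatible bivariate distributions on the edges of a tree. Padmanabhan and Natarajan proved that the largest possible probability that their sum is at least $k$ is the value of an explicit linear program of polynomial size. Their proof combines an exponential sized dual, a dynamic program for a quadratic knapsack problem, and Padberg's theorem on the Boolean quadric polytope. We replace these by one elementary gluing lemma, proved by sampling down the tree. The lemma gives a compact formulation with no use of duality. One dualization then gives the original theorem, for the original linear program. Both programs have $O(n^2)$ variables and constraints, and the proof constructs an extremal distribution.

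*Key words:* probability bounds, trees, couplings, linear optimization

## 1. Introduction

Many questions in risk and reliability ask how likely it is that at least $k$ of $n$ events occur, such as defaults in a portfolio or failures in a system. Often the events have been observed only singly or in pairs. The probability is then not determined by the data, and one asks for its extreme values.

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$, let $\tilde{\mathbf c}$ be a random vector in $\{0,1\}^n$, and let $S=\sum_i\tilde c_i$. Write $\Theta$ for the set of distributions $\theta$ satisfying
$$
\mathbb P_\theta(\tilde c_i=1)=p_i\ \text{ for } i\in V,\qquad \mathbb P_\theta(\tilde c_i=\tilde c_j=1)=p_{ij}\ \text{ for }(i,j)\in E .
$$
We call the data *compatible* if $0\le p_i\le1$ and $\max(0,p_i+p_j-1)\le p_{ij}\le\min(p_i,p_j)$. This says only that each node and each edge carries a probability distribution. For an integer $0\le k\le n$, the tight bounds are
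$$
U(k)=\max_{\theta\in\Theta}\mathbb P_\theta(S\ge k),\qquad L(k)=\min_{\theta\in\Theta}\mathbb P_\theta(S\ge k).
$$

On the complete graph, even deciding whether $\Theta\neq\emptyset$ is NP-complete (Pitowsky 1991). For compatible data on a tree, the main theorem of Padmanabhan and Natarajan (2019, Theorem 2) expresses $U(k)$ as a compact linear program. This paper gives a simpler proof of that theorem. All comparisons refer to the October 2019 version of their paper.

### 1.1. Tree Graphs and Blocks

From now on $G$ is a tree. Root it at node 1, direct the edges away from the root, and order the children of each node $i$ as $i(1),\dots,i(d_i)$. Following Padmanabhan and Natarajan, for $0\le s\le d_i$ let $V(i,s)$ consist of $i$, its first $s$ children and all descendants of those children. We call $V(i,s)$ a *block* with root $i$.

The block $V(i,0)=\{i\}$ is a singleton. If $s\ge1$ and $j=i(s)$, the block $B=V(i,s)$ is *composite*, and cutting the edge $(i,j)$ splits it into two *parts*,
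$$
B'=V(i,s-1),\qquad B''=V(j,d_j),
$$
with roots $i$ and $j$. Each edge splits exactly one block in this way. Repeated splitting, starting from $V=V(1,d_1)$, arranges the $2n-1$ blocks in a binary tree whose leaves are the singletons.

### 1.2. Related Results

With univariate information alone, $U(k)$ has a closed form (Rüger 1978). For an arbitrary graph it is the value of a linear program with $2^n$ variables (Hailperin 1965). Hunter (1976) and Worsley (1982) used spanning trees to bound the case $k=1$, and Rüschendorf (1991) obtained bounds for series and star systems by conditioning. The result of Padmanabhan and Natarajan covers every tree and every $k$.

The gluing principle that we use is classical. Lemma 1 is an instance of the extension of consistent marginals along a junction tree (Vorob'ev 1962; see Wainwright and Jordan 2008). Its polyhedral counterpart is the hyperflow theorem of Martin, Rardin and Campbell (1990). Couplings of partial sums appear in hierarchical risk aggregation (Arbenz, Hummel and Mainik 2012), and partial sum variables appear in the formulations of Bienstock and Muñoz (2018).

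Two papers on probability and risk bounds are closest to ours. Dhara, Das and Natarajan (2017) split tree marginals into locally consistent components to bound expected shortfall. Padmanabhan, Ahipasaoglu, Ramachandra and Natarajan (2021, Section 2.2) treat sums with univariate information and read the solution of a compact program as a mixture of two distributions. They first derive that program from the exponential dual by dynamic programming. Our contribution is to show that such a reading is by itself a complete proof of the tree bound, with the same lemma producing both components of the mixture.

### 1.3. Overview of Approach

The original proof dualizes the exponential sized program. The dual has two families of constraints, and each family is made compact by a different method.

We work with distributions instead. To join the two parts of a block, one needs only the value at each root and the number of ones in each part. Any coupling of these two summaries can be realized by random vectors, and couplings are described by linear equations. Table 1 compares the two proofs.

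**Table 1.** Ingredients of the two proofs. The row labels refer to Theorem 2 below.

| | Padmanabhan and Natarajan | This paper |
|---|---|---|
| Exponential sized dual | Starting point | Not used |
| Rows (a)–(c) | Theorem of Padberg (1989), cited and dualized | Lemma 1 |
| Rows (d)–(g) | Dynamic program for a quadratic knapsack problem | Lemma 1 |
| Dualizations | Two | None for Theorem 1, one for Theorem 2 |
| Bound on the number of constraints | $O(n^3)$ | $O(n^2)$ |

The only result used without proof is strong duality: if a linear program has a finite optimal value, then its dual has the same value.

Section 2 proves the lemma. Section 3 derives a compact formulation (Theorem 1) and the theorem of Padmanabhan and Natarajan (Theorem 2). Sections 4 and 5 contain extensions and an example, and are not needed for the proof.

## 2. Gluing Distributions Along the Tree

Suppose each block $B$ has a *state* $\sigma_B$, which is a function of the coordinates $(c_l)_{l\in B}$ with range $\Sigma_B$. Suppose also that the state of a composite block is determined by the states of its parts, through a rule written
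$$
\sigma_B=\sigma_{B'}\oplus\sigma_{B''}. \tag{1}
$$
We need two examples. In both, $i$ is the root of $B$.

- *Bit states:* $\sigma_B=c_i$, with $y\oplus y'=y$.
- *Counting states:* $\sigma_B=\big(c_i,\sum_{l\in B}c_l\big)$, with $(y,t)\oplus(y',t')=(y,t+t')$. Here $\Sigma_B$ consists of the $2|B|$ integer pairs $(y,t)$ with $y\in\{0,1\}$ and $y\le t\le |B|-1+y$.

All measures below are finite and nonnegative. The *tables* of a measure $\nu$ on $\{0,1\}^n$ are
$$
\pi_B(\xi)=\nu(\sigma_B=\xi),\qquad \mu_B(q,r)=\nu(\sigma_{B'}=q,\ \sigma_{B''}=r),
$$
where $\mu_B$ is defined for composite $B$. For every composite $B$ they satisfy
$$
\sum_r\mu_B(q,r)=\pi_{B'}(q),\qquad \sum_q\mu_B(q,r)=\pi_{B''}(r),\qquad \sum_{q\oplus r=\xi}\mu_B(q,r)=\pi_B(\xi). \tag{2}
$$
The lemma says that there are no other restrictions.

**Lemma 1.** *For any states satisfying (1), every nonnegative solution $(\pi,\mu)$ of (2) is the family of tables of a measure on $\{0,1\}^n$.*

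*Proof.* By (2), all the tables have the same total mass. If it is zero, take $\nu=0$. Otherwise we may scale it to one.

We draw a random state $\tilde\xi_B$ for each block, from the top down. Draw $\tilde\xi_V$ from $\pi_V$. Given $\tilde\xi_B=\xi$ for a composite block, draw $(\tilde\xi_{B'},\tilde\xi_{B''})$ among the pairs $(q,r)$ with $q\oplus r=\xi$, with probabilities $\mu_B(q,r)/\pi_B(\xi)$. If $\tilde\xi_B$ has law $\pi_B$, the third equation of (2) shows that this step is almost surely well defined and that the pair has law $\mu_B$. By the first two equations, its components have laws $\pi_{B'}$ and $\pi_{B''}$. By induction, all the drawn states and pairs have the prescribed laws.

Now choose each $\tilde c_i$ so that $\sigma_{\{i\}}(\tilde c_i)=\tilde\xi_{\{i\}}$. The drawn states and the states of $\tilde{\mathbf c}$ agree on singletons, and both obey (1). So they agree on every block, and the law of $\tilde{\mathbf c}$ is the required measure. ∎

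For bit states, the construction is the Markov tree of Chow and Liu (1968). It gives the following familiar fact, which is equivalent to the case of Padberg's theorem cited in the original proof.

**Corollary 1.** *On a tree, there is a measure $\nu$ of mass $\rho$ with $\nu(c_i=1)=u_i$ for $i\in V$ and $\nu(c_i=c_j=1)=v_{ij}$ for $(i,j)\in E$ if and only if, for all nodes and edges,*
$$
0\le u_i\le\rho,\qquad 0\le v_{ij}\le\min(u_i,u_j),\qquad u_i+u_j-v_{ij}\le\rho. \tag{3}
$$

*Proof.* A measure has these properties exactly when its tables for bit states are
$$
\pi_B=(\rho-u_i,\ u_i),\qquad 
\mu_B=\begin{pmatrix}\rho-u_i-u_j+v_{ij}&u_j-v_{ij}\\ u_i-v_{ij}&v_{ij}\end{pmatrix},
$$
where $i$ is the root of $B$ and $(i,j)$ is the edge splitting $B$. These arrays always satisfy (2), and (3) says that they are nonnegative. Apply Lemma 1. ∎

In particular, $\Theta$ is nonempty for compatible data on a tree.

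## 3. Probability Bounds with Trees

In this section we use counting states. If the edge $(i,j)$ splits the block $B$, write
$$
\bar\mu_{ij}=\sum_{t,t'}\mu_B\big((1,t),(1,t')\big).
$$
The tables of a measure $\nu$ then satisfy
$$
\pi_{\{i\}}(y,y)=\nu(c_i=y),\qquad \bar\mu_{ij}=\nu(c_i=c_j=1),\qquad \pi_V(y,t)=\nu(c_1=y,\ S=t). \tag{4}
$$

The tables are small. There are at most $2n(2n-1)$ entries in $\pi$. Each pair of nodes is separated by exactly one split, so the number of entries in $\mu$ is
$$
\sum_{B\text{ composite}}4\,|B'|\,|B''|=4\binom n2. \tag{5}
$$
This way of counting is standard for knapsack recursions on trees.

### 3.1. Formulation with Couplings

**Theorem 1.** *For compatible data on a tree and $0\le k\le n$,*
$$
\begin{array}{rl}
U(k)=\max\limits_{\pi,\mu\ge0}&\displaystyle\sum_{(y,t)\in\Sigma_V:\ t\ge k}\pi_V(y,t)\\[4mm]
\text{s.t.}&(\pi,\mu)\text{ satisfies (2)},\\
&\pi_{\{i\}}(1,1)=p_i,\quad \pi_{\{i\}}(0,0)=1-p_i\quad\text{for } i\in V,\\
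&\bar\mu_{ij}=p_{ij}\quad\text{for }(i,j)\in E .
\end{array}
$$
*The minimum of the same objective is $L(k)$. The program has $O(n^2)$ variables and constraints.*

*Proof.* By Lemma 1 and (4), the feasible points are exactly the tables of the distributions $\theta\in\Theta$, and the objective is $\mathbb P_\theta(S\ge k)$. The size follows from the counts above, since (2) has at most two equations for each entry of $\pi$. ∎

For rational data, both tight bounds are therefore computable in polynomial time. Applied to an optimal solution, the proof of Lemma 1 samples an extremal distribution in $n$ draws.

### 3.2. Formulation of Padmanabhan and Natarajan

We now prove the original theorem. For $B=V(i,s)$, we write $x_B(y,t)$ for the variable denoted there by $x_{i,s,y,t}$.

**Theorem 2** (Padmanabhan and Natarajan 2019). *For compatible data on a tree and $0\le k\le n$, the bound $U(k)$ equals the minimum of*
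$$
\lambda+\sum_{i\in V}\alpha_ip_i+\sum_{(i,j)\in E}\beta_{ij}p_{ij}
$$
*over free variables $\lambda,\boldsymbol\alpha,\boldsymbol\beta,z,\mathbf x$ and nonnegative variables $\boldsymbol\eta,\boldsymbol\gamma,\boldsymbol\Delta,\boldsymbol\tau,\boldsymbol\chi$, subject to*
$$
\begin{array}{lll}
\text{(a)}&\lambda-\sum_{(i,j)\in E}(\Delta_{ij}+\chi_{ij})-\sum_{i\in V}\tau_i\ge0,\\[2mm]
\text{(b)}&\sum_{j:(i,j)\in E}(\Delta_{ij}-\eta_{ij})+\sum_{j:(j,i)\in E}(\Delta_{ji}-\gamma_{ji})+\tau_i+\alpha_i\ge0&\text{for } i\in V,\\[2mm]
\text{(c)}&\eta_{ij}+\gamma_{ij}-\Delta_{ij}+\chi_{ij}+\beta_{ij}\ge0&\text{for }(i,j)\in E,\\[2mm]
\text{(d)}&\lambda+z\ge1,\\[2mm]
\text{(e)}&x_V(y,t)-z\ge0&\text{for }(y,t)\in\Sigma_V,\ t\ge k,\\[2mm]
\text{(f)}&\alpha_iy-x_B(y,y)=0,\\[2mm]
\text{(g)}&x_{B'}(y,t)+x_{B''}(y',t')+\beta_{ij}\,yy'-x_B(y,t+t')\ge0.
\end{array}
$$
*Row (f) is imposed for every block $B$, with root $i$, and $y\in\{0,1\}$. Row (g) is imposed for every composite block $B$, split by $(i,j)$, and all $(y,t)\in\Sigma_{B'}$, $(y',t')\in\Sigma_{B''}$. The program has $O(n^2)$ variables and constraints.*

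*Proof.* The variables $\mathbf x$ are indexed like $\pi$ and the rows (g) like $\mu$, which gives the size.

*Step 1: Row (f) is needed only for singletons.* For a composite block, $q\oplus r=(y,y)$ forces $q=(y,y)$ and $r=(0,0)$. So the only inequality in which $x_B(y,y)$ has a negative coefficient is
$$
x_{B'}(y,y)+x_{B''}(0,0)-x_B(y,y)\ge0 .
$$
If (f) is imposed for singletons only, these rows give $x_B(y,y)\le\alpha_iy$ by induction. Raising every $x_B(y,y)$ to $\alpha_iy$ makes these rows equalities, preserves all other inequalities, and leaves the objective unchanged. We may therefore drop (f) for composite blocks.

*Step 2: The dual.* Give rows (a)–(g) the multipliers
$$
\rho,\quad u_i,\quad v_{ij},\quad m,\quad \omega(y,t),\quad \pi_{\{i\}}(y,y),\quad \mu_B\big((y,t),(y',t')\big),
$$
all nonnegative except possibly those of (f). For composite $B$, define $\pi_B$ by the third equation of (2). The dual maximizes $m$ subject to three groups of conditions.

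1. The columns of $\boldsymbol\eta,\boldsymbol\gamma,\boldsymbol\Delta,\boldsymbol\tau$ give $v_{ij}\le u_i$, $v_{ij}\le u_j$, $u_i+u_j-v_{ij}\le\rho$ and $u_i\le\rho$. With the signs of the multipliers, this is (3). The columns of $\boldsymbol\chi$ give $v_{ij}\le\rho$, which (3) implies.

2. The rows containing $x_B(\xi)$ with a minus sign have total multiplier $\pi_B(\xi)$. For $B\ne V$, this variable has a plus sign only in the rows (g) of the block of which $B$ is a part. These columns give the first two equations of (2). The columns of $x_V$ and $z$ say that $\pi_V$ equals $\omega$ for $t\ge k$, vanishes for $t<k$, and has mass $m$. In particular, all of $\pi$ is nonnegative. After eliminating $\omega$, this group says that $(\pi,\mu)$ is a nonnegative solution of (2), of mass $m$, with $\pi_V(y,t)=0$ for $t<k$.

3. The columns of $\lambda,\boldsymbol\alpha,\boldsymbol\beta$ give
$$
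\rho+m=1,\qquad u_i+\pi_{\{i\}}(1,1)=p_i,\qquad v_{ij}+\bar\mu_{ij}=p_{ij}.
$$

*Step 3: Gluing.* By Corollary 1, the first group holds exactly when $\rho,\mathbf u,\mathbf v$ are the mass and moments of a measure $\nu_0$. By Lemma 1, the second holds exactly when $(\pi,\mu)$ are the tables of a measure $\nu_1$ of mass $m$ supported on $\{S\ge k\}$. By (4), the third then says that $\nu_0+\nu_1\in\Theta$. So the dual value is
$$
\max\big\{\nu_1(S\ge k):\ \nu_0,\nu_1\ge0,\ \ \nu_0+\nu_1\in\Theta,\ \ \nu_1(S<k)=0\big\}.
$$
For a fixed sum $\theta=\nu_0+\nu_1$, the best choice of $\nu_1$ is the restriction of $\theta$ to $\{S\ge k\}$. The dual value is therefore $U(k)$, and strong duality completes the proof. ∎

**Remark (agreement with the printed program).** The original statement lists (g) as eight families. Write the states of $B'$ and $B''$ as $(y,t-a)$ and $(y',a)$. They lie in $\Sigma_{B'}$ and $\Sigma_{B''}$ exactly when
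$$
\max(y',\ t-|B'|+1-y)\le a\le\min(|B''|-1+y',\ t-y).
$$
For $s\ge2$, the four choices of $(y,y')$ give the four printed families with ranges $[a^\ell_{\min},a^\ell_{\max}]$. For $s=1$, they give the other four after substituting $x_{\{i\}}(y,y)=\alpha_iy$.

We have corrected evident misprints in agreement with the authors' own derivation. The term $\beta_{i,i(i)}$ is read as $\beta_{i,i(1)}$, the term $N(i(s),d_{i(s)}-1)$ is read as $N(i(s),d_{i(s)})-1=|B''|-1$, and $z,\boldsymbol\gamma$ are included among the variables. The printed rows (e) also allow impossible states such as $(0,n)$. Each such row involves a free variable that occurs nowhere else, so it has no effect.

## 4. Generalizations

### 4.1. Bounds for Functions of the Sum

The feasible region of Theorem 1 does not depend on $k$, and it describes all possible laws of $S$. Hence, for any real weights $w_0,\dots,w_n$, optimizing $\sum_{(y,t)}w_t\pi_V(y,t)$ over this region gives the tight bounds on $\sum_t w_t\,\mathbb P_\theta(S=t)$. This includes the nonnegative weights treated by Padmanabhan and Natarajan (2019, Section 4.2).

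### 4.2. A Smaller Formulation for Small Thresholds

**Proposition 1.** *For compatible data on a tree and $1\le k\le n$, the bounds $U(k)$ and $L(k)$ are the values of linear programs with $O(nk)$ variables and constraints.*

*Proof.* Use the states $\big(c_i,\min(k,\sum_{l\in B}c_l)\big)$, with $(y,t)\oplus(y',t')=(y,\min(k,t+t'))$. They satisfy (1), and $S\ge k$ exactly when the second component of $\sigma_V$ is $k$. By Lemma 1, the program of Theorem 1 written with these states still gives $U(k)$ and $L(k)$.

Put $h(B)=\min(|B|,k+1)$. Then $|\Sigma_B|\le2h(B)$, so there are $O(nk)$ entries in $\pi$ and $O(nk)$ equations.

To count $\mu$, we use the usual refinement of (5). List the nodes in preorder, so that the parts $B'$ and $B''$ of each composite block are adjacent intervals. Pair each of the last $h(B')$ nodes of $B'$ with each of the first $h(B'')$ nodes of $B''$. Paired nodes are at most $2k+1$ positions apart, and no pair arises from two blocks. Hence $\mu$ has at most $4\sum_Bh(B')h(B'')\le4n(2k+1)$ entries. ∎

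## 5. Numerical Example

We illustrate Step 3 on the first Chow–Liu tree studied by Padmanabhan and Natarajan (2019, Section 5.2). The edges are $(1,2)$, $(2,3)$ and $(1,4)$, and the data are
$$
p_1=p_2=p_3=0.55,\quad p_4=0.5,\quad p_{12}=0.4,\quad p_{23}=0.45,\quad p_{14}=0.3 .
$$
For $k=3$, Table 2 gives measures with $\nu_0+\nu_1\in\Theta$, where $\nu_1$ has mass $0.65$ and is supported on $\{S\ge3\}$.

**Table 2.** The two components of an extremal distribution for $k=3$.

| $c_1c_2c_3c_4$ | 1111 | 1110 | 1101 | 1011 | 0111 | 1000 | 0001 | 0000 |
|---|---|---|---|---|---|---|---|---|
| $\nu_1$ | 0.10 | 0.20 | 0.10 | 0.10 | 0.15 | 0 | 0 | 0 |
| $\nu_0$ | 0 | 0 | 0 | 0 | 0 | 0.05 | 0.05 | 0.25 |

Conversely, $S\ge3$ forces $\tilde c_2=1$ or $\tilde c_3=1$, an event of probability $p_2+p_3-p_{23}=0.65$. Thus $U(3)=0.65$, which is the value that they computed numerically.
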